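# A Short Proof of Last-Iterate Convergence for Zero-Sum Games with Bandit Feedback and Opponent Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

Hait et al. (2026) show that two players who observe a noisy payoff and each other's actions can approach equilibrium in a $d\times d$ zero-sum game at a last-iterate rate of $\widetilde{\mathcal O}(d^2/\sqrt t)$. Their algorithm, PMO-LB, solves one empirical log-barrier game per epoch, and most of their proof is a perturbation analysis of two successive empirical games. We give a short, self-contained proof that needs no perturbation analysis. We strengthen the desired bound to a linear inequality about the true game, and this inequality passes from one epoch to the next because the game is zero-sum. The proof covers the original algorithm, learning rate and bound. It also gives $\widetilde{\mathcal O}(d^{3/2}/\sqrt t)$ for a smaller learning rate.

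## 1 Introduction

No-regret learning in a zero-sum game drives the players' average strategies to equilibrium (Freund and Schapire, 1999). Last-iterate convergence asks the same of the strategies actually played. This is demanding under bandit feedback, because every strategy used for exploration must itself be nearly optimal.

Hait et al. (2026) proved that a duality gap of order $t^{-1/2}$ is attainable in every round $t$ once the players also see each other's actions. Their algorithm, Phased Minimax Optimization with Log-Barrier Regularization (PMO-LB), takes only a few lines to state. Its analysis is much longer, since it tracks how a regularized equilibrium moves when the estimated matrix, the learning rate and the opponent all change together. We therefore ask: *can PMO-LB be analyzed without comparing one estimated game with the next?*

**Contribution.** We show that it can, and prove the main theorem of Hait et al. (2026, Theorem 4.1) at full strength with explicit constants. We induct on the convergence guarantee itself, keeping a negative term that measures how well the current strategies cover a deviation. The inductive step uses each of two consecutive strategy pairs as a deviation from the other. The two true payoffs cancel, and the resulting one-line inequality replaces the main technical lemma of the original proof. The argument also allows a smaller learning rate, which saves a factor of $\sqrt d$.

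**Related work.** We discuss only the closest results and the sources of the ideas we use.

**Last-iterate convergence.** Without opponent actions, high-probability rates have improved from $t^{-1/8}$ (Cai et al., 2023) to $t^{-1/4}$ (Fiegel et al., 2026), and Fiegel et al. (2025) give lower bounds. With opponent actions, the closest work is Hait et al. (2026). The algorithm and the form of the concentration event are theirs. So is the idea of paying for estimation error with the negative term of the log-barrier, using a bound on the ratios of consecutive strategies.

Zhang (2026) later obtained $\mathcal O(\sqrt{d/t}\,\log^{3/2}(dt/\delta))$, which is minimax optimal up to logarithms and better in $d$ than our bound. That result concerns a different algorithm and has a larger logarithmic factor in $t$, so it does not imply the theorem proved here. Its proof combines a weighted regret bound for corrected exponential weights, implicit-exploration estimators, and a potential argument for random phase lengths. We need none of these.

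**Connection to bandits and interior-point methods.** Induction over epochs, with the estimation error linearized by AM–GM, is familiar from contextual bandits (Agarwal et al., 2014; Simchi-Levi and Xu, 2022). Our invariant has the same "regret plus coverage" form as the single-player design objective of Qin and Zhang (2026). Our cancellation step is a noisy version of the classical argument that the central path of a linear program is nearly monotone (Vavasis and Ye, 1996; see also Dadush et al., 2019, Lemma 3.3). We borrow these ideas but invoke no result from these papers.

## 2 Preliminaries

**General notation.** We write $[d]=\{1,\dots,d\}$, and $\Delta_d$ for the probability simplex in $\mathbb R^d$. A strategy pair $z=(x,y)\in\mathcal Z\triangleq\Delta_d\times\Delta_d$ is also viewed as a vector in $\mathbb R^{2d}$.

**Two-player zero-sum games.** An unknown matrix $A\in[-1,1]^{d\times d}$ gives the row player's expected loss, which is the column player's gain. For $z=(x,y)$ and $w=(u,v)$ in $\mathcal Z$, define

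$$
G(z,w)\triangleq x^\top Av-u^\top Ay,
\qquad
D(w,z)\triangleq\sum_{k=1}^{2d}\frac{w_k}{z_k}=\sum_{i=1}^d\frac{u_i}{x_i}+\sum_{j=1}^d\frac{v_j}{y_j},
$$

where $D$ requires $z$ to have positive coordinates. The quantity $G(z,w)$ is the players' total gain from deviating unilaterally from $z$ to $w$, so the duality gap is

$$
\mathrm{DGap}(z)=\max_{w\in\mathcal Z}G(z,w).
$$

The quantity $D(w,z)\ge0$ is large when $w$ uses actions that $z$ rarely samples. Directly from the definitions,

$$
G(z,w)+G(w,z)=0,\qquad D(z,z)=2d. \tag{1}
$$

**Repeated play with bandit feedback and opponent actions.** In round $t$, the players draw actions $i_t$ and $j_t$ independently from their current strategies. Both then see $(i_t,j_t)$ and a payoff $r_t\in[-1,1]$. Given the past and $(i_t,j_t)$, this payoff has mean $A_{i_tj_t}$.

## 3 The Challenge: Why the Existing Analysis Is Long

In epoch $s$, PMO-LB plays a pair $z_s$ computed from a learning rate $\gamma_s$ and an estimate $\widehat A_s$. The estimate comes from samples of $z_{s-1}$, so it might be poor on exactly the entries that matter for $z_s$.

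**Comparing estimated games.** Hait et al. (2026, Lemmas 4.4 and B.3) exclude this by a separate induction showing that $z_s\le16d\,z_{s-1}$ coordinatewise. They bound $\widehat A_s-\widehat A_{s-1}$ and introduce, for each player, a divergence between consecutive strategies. Each divergence is bounded by three terms, which account for the changes in the opponent, the learning rate and the estimate. Handling these six terms yields a quadratic inequality, whose solution is converted into ratio bounds. A further argument then bounds the duality gap.

**Comparing strategies in the true game.** To see the alternative, suppose that the estimates were exact and that $\gamma_s\le\gamma_{s-1}$. The optimality condition of the algorithm, Eq. (4) below, would then read $G(z_s,w)\le\gamma_s(2d-D(w,z_s))$ for all $w$. Testing consecutive pairs against each other gives

$$
0=G(z_{s-1},z_s)+G(z_s,z_{s-1})\le\gamma_{s-1}\big(4d-D(z_s,z_{s-1})\big).
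$$

Hence no probability grows by a factor of more than $4d$. In other words, a gap bound that retains its negative term already certifies that the current samples cover the next strategy pair. The next section shows that half of the negative term survives the noise, which is enough.

## 4 The Algorithm and Its Analysis

We first recall the algorithm, which we do not modify.

> **Algorithm 1: PMO-LB (Hait et al., 2026).** The input is a sequence of learning rates $\gamma_s>0$. Set $\widehat A_1=0$. In epoch $s=1,2,\dots$:
>
> 1. Let $z_s=(x_s,y_s)\in\mathcal Z$ be the saddle point, with $x$ minimizing and $y$ maximizing, of
> $$\Phi_s(x,y)=x^\top\widehat A_sy+\gamma_s\sum_{i=1}^d\log\frac1{x_i}-\gamma_s\sum_{j=1}^d\log\frac1{y_j}.$$
> 2. Play $z_s$ in rounds $t=2^{s-1},\dots,2^s-1$.
> 3. Let $\widehat A_{s+1,ij}$ be the average of $r_t$ over the rounds of this epoch with $(i_t,j_t)=(i,j)$, or $0$ if there are none.

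The first step is well defined. By strong convexity, each player's regularized best response is unique and continuous in the opponent's strategy, and the barrier makes its coordinates positive. Brouwer's theorem gives a saddle point, and strict convexity–concavity makes it unique.

### 4.1 Main Result and Analysis

Fix $\delta\in(0,1)$ and let $L_s\triangleq\log(8d^2s^2/\delta)$.

**Theorem 4.1.** *Let $c\ge50\sqrt d$ and run Algorithm 1 with $\gamma_s=c\,2^{-s/2}\sqrt{L_s}$. With probability at least $1-\delta$, simultaneously for all $t\ge1$, the pair played in round $t$ has duality gap at most*

$$
4cd\,\sqrt{\frac{\log\big(8d^2\log_2^2(2t)/\delta\big)}{t}}.
$$

Taking $c=128d$ gives exactly the learning rate of Hait et al. (2026, Theorem 4.1), and their bound $\mathcal O\big(d^2\sqrt{\log(d\log t/\delta)/t}\big)$. Taking $c=50\sqrt d$ replaces $d^2$ by $d^{3/2}$.

Note that $\gamma_1\ge1$, and that $\gamma_s$ is nonincreasing because $L_{s+1}\le L_s+\log4\le2L_s$. The only probabilistic ingredient is the following routine bound, proved in Appendix A.

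**Lemma 4.2 (Estimation error).** *With probability at least $1-\delta$, for all $s\ge2$ and $i,j\in[d]$,*

$$
\big|\widehat A_{s,ij}-A_{ij}\big|\le\frac{\gamma_s}{10\sqrt{d\,x_{s-1,i}\,y_{s-1,j}}}. \tag{2}
$$

The rest of the argument is deterministic. We first transfer the optimality condition from the estimated game to the true one.

**Lemma 4.3 (Optimality in the true game).** *On the event of Lemma 4.2, for all $s\ge2$ and $w\in\mathcal Z$,*

$$
G(z_s,w)\le\gamma_s\left(2d-D(w,z_s)+\frac{D(z_s,z_{s-1})}{10}+\frac{D(w,z_{s-1})}{40d}\right). \tag{3}
$$

*Proof.* Let $w=(u,v)$. With division taken coordinatewise, the first-order conditions at the saddle point are

$$
\big\langle\widehat A_sy_s-\gamma_s/x_s,\;u-x_s\big\rangle\ge0,
\qquad
\big\langle-\widehat A_s^\top x_s-\gamma_s/y_s,\;v-y_s\big\rangle\ge0.
$$

Their sum is

$$
x_s^\top\widehat A_sv-u^\top\widehat A_sy_s\le\gamma_s\big(2d-D(w,z_s)\big). \tag{4}
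$$

By Eq. (2) and AM–GM,

$$
\big|\widehat A_{s,ij}-A_{ij}\big|\le\gamma_s\min\left\{\frac1{10\,x_{s-1,i}}+\frac1{40d\,y_{s-1,j}},\;\;\frac1{40d\,x_{s-1,i}}+\frac1{10\,y_{s-1,j}}\right\}.
$$

Average the first bound with weights $x_{s,i}v_j$ and the second with weights $u_iy_{s,j}$. This gives

$$
x_s^\top(A-\widehat A_s)v+u^\top(\widehat A_s-A)y_s\le\gamma_s\left(\frac{D(z_s,z_{s-1})}{10}+\frac{D(w,z_{s-1})}{40d}\right).
$$

Adding Eq. (4) proves the lemma. ∎

We now prove the strengthened guarantee described in Section 3.

**Lemma 4.4 (Gap plus coverage).** *On the event of Lemma 4.2, for all $s\ge1$ and $w\in\mathcal Z$,*

$$
G(z_s,w)\le\gamma_s\Big(4d-\tfrac12D(w,z_s)\Big). \tag{5}
$$

*Proof.* We induct on $s$. Since $\widehat A_1=0$, both strategies in $z_1$ are uniform, so $D(w,z_1)=2d$. The base case is therefore $G(z_1,w)\le2\le3d\gamma_1$.

Let $s\ge2$ and $m=D(z_s,z_{s-1})$. Apply the induction hypothesis with $w=z_s$, and Eq. (3) with $w=z_{s-1}$ and its negative term dropped. By Eq. (1) and $\gamma_s\le\gamma_{s-1}$,

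$$
0=G(z_{s-1},z_s)+G(z_s,z_{s-1})
\le\gamma_{s-1}\Big(4d-\frac m2\Big)+\gamma_s\Big(2d+\frac m{10}+\frac1{20}\Big)
\le\gamma_{s-1}\Big(8d-\frac{2m}5\Big).
$$

Thus $m\le20d$. In particular, every ratio $z_{s,k}/z_{s-1,k}$ is at most $20d$, so $D(w,z_{s-1})\le20d\,D(w,z_s)$ for all $w$. The last two terms in the parentheses of Eq. (3) are then at most $2d$ and $\frac12D(w,z_s)$, respectively. This gives Eq. (5). ∎

*Proof of Theorem 4.1.* On the event of Lemma 4.2, Eq. (5) and $D\ge0$ give $\mathrm{DGap}(z_s)\le4d\gamma_s$ for every $s$. If round $t$ lies in epoch $s$, then $2^{-s}\le1/t$ and $s\le\log_2(2t)$. Substituting these into $\gamma_s$ yields the stated bound. ∎

## References

- A. Agarwal, D. Hsu, S. Kale, J. Langford, L. Li, and R. E. Schapire. Taming the monster: A fast and simple algorithm for contextual bandits. *ICML*, 2014.
- K. Azuma. Weighted sums of certain dependent random variables. *Tôhoku Mathematical Journal*, 1967.
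- Y. Cai, H. Luo, C.-Y. Wei, and W. Zheng. Uncoupled and convergent learning in two-player zero-sum Markov games with bandit feedback. *NeurIPS*, 2023.
- D. Dadush, S. Huiberts, B. Natura, and L. A. Végh. A scaling-invariant algorithm for linear programming whose running time depends only on the constraint matrix. arXiv:1912.06252, 2019.
- C. Fiegel, P. Ménard, T. Kozuno, M. Valko, and V. Perchet. The harder path: Last iterate convergence for uncoupled learning in zero-sum games with bandit feedback. *ICML*, 2025.
- C. Fiegel, P. Ménard, T. Kozuno, M. Valko, and V. Perchet. Optimal last-iterate convergence in matrix games with bandit feedback using the log-barrier. arXiv:2604.15242, 2026.
- Y. Freund and R. E. Schapire. Adaptive game playing using multiplicative weights. *Games and Economic Behavior*, 1999.
- S. Hait, P. Li, H. Luo, and M. Zhang. Near-optimal last-iterate convergence for zero-sum games with bandit feedback and opponent actions. arXiv:2605.09363, 2026.
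- W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 1963.
- H. Qin and C. Zhang. Taming the monster every context: Complexity measure and unified framework for offline-oracle efficient contextual bandits. arXiv:2602.09456, 2026.
- D. Simchi-Levi and Y. Xu. Bypassing the monster: A faster and simpler optimal algorithm for contextual bandits under realizability. *Mathematics of Operations Research*, 2022.
- S. A. Vavasis and Y. Ye. A primal-dual interior point method whose running time depends only on the constraint matrix. *Mathematical Programming*, 1996.
- Y. Zhang. Minimax last-iterate convergence in matrix games with observed actions. arXiv:2609.34656, 2026.

## Appendix A: Omitted Proof for Section 4

We use the Hoeffding–Azuma inequality (Hoeffding, 1963; Azuma, 1967) in the following form. If $X_1,\dots,X_n\in[-1,1]$ each have conditional mean $\mu$ given their predecessors, then their average differs from $\mu$ by more than $\varepsilon$ with probability at most $2e^{-n\varepsilon^2/2}$. We then apply the standard device of averaging this bound over a binomial sample size.

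*Proof of Lemma 4.2.* Fix $s\ge2$ and $i,j\in[d]$, and condition on the history before epoch $s-1$. That epoch has $N=2^{s-2}$ rounds. The number $n$ of them in which $(i,j)$ is played is binomial with parameters $N$ and $p=x_{s-1,i}\,y_{s-1,j}$. Let $\varepsilon$ be the right-hand side of Eq. (2), so that

$$
Np\varepsilon^2=\frac{c^2L_s}{400d}\ge6L_s.
$$

The error never exceeds $2$, so we may assume $\varepsilon\le2$.

Within the epoch, each action pair is drawn from a fixed distribution, independently of everything earlier. Conditioning on all $N$ action pairs therefore preserves the conditional means of the payoffs. Apply Hoeffding–Azuma under this conditioning (the bound is trivial if $n=0$) and average over $n$:

$$
\Pr\Big[\big|\widehat A_{s,ij}-A_{ij}\big|>\varepsilon\Big]
\le2\,\mathbb E\big[e^{-n\varepsilon^2/2}\big]
=2\Big(1-p\big(1-e^{-\varepsilon^2/2}\big)\Big)^N
\le2e^{-Np\varepsilon^2/6}
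\le\frac{\delta}{4d^2s^2}.
$$

The second inequality uses $1-e^{-a}\ge a/(1+a)\ge a/3$ for $a=\varepsilon^2/2\le2$. Summing over the $d^2$ entries and all $s\ge2$ bounds the total failure probability by $\delta$. ∎
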